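# Influence in Coordination Games: A Short Proof of Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordination Game model of Zhang and Zhang, influence spread is monotone and submodular in every network exactly when the distribution function of the thresholds is concave. Their proof invokes the local-to-global theorem of Mossel and Roch. In this paper, we give a short proof from first principles. We keep one idea of Mossel and Roch, the reflection of thresholds, and apply it as a change of variables on the unit cube. Submodularity then reduces to checking that the union of two sets is stable. The proof needs no continuity or strict monotonicity of the distribution function, and it also yields the Mossel–Roch theorem. As a supplement, we show that concavity remains necessary when only undirected networks are allowed.

## 1 Introduction

A behavior adopted by a few members of a social network can spread to many others. Kempe et al. [3] study how to choose these first adopters. They show that greedy selection is nearly optimal when the expected spread is monotone and submodular, so submodularity is the property to establish for a new spreading model.

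Zhang and Zhang [8] introduce the Coordination Game (CG) model, a randomized version of the contagion game of Morris [5]. Their main result (Theorem 3.2 of [8]) characterizes submodularity by the concavity of the threshold distribution. They verify submodularity at a single node, and they cite Mossel and Roch [6] for the hard step from a single node to the whole network.

In this paper, we prove the characterization without citing any earlier result. For each seed set we define a volume-preserving reflection of the threshold vector. After this reflection, the set of nodes gained from one more seed shrinks as the seed set grows, for every value of the thresholds. Appendix A proves this in two short steps, and Appendix B proves the converse. Appendix C is a strengthening that the theorem does not depend on.

**Related Work.** The closest work is that of Mossel and Roch [6], who prove that monotone submodular local functions give a submodular spread. They couple four processes through three phases. Their argument needs a lemma on adding seeds in stages, an auxiliary "antisense" process, a step-by-step revelation of thresholds to identify the law of that process, and a simultaneous induction on two statements over time.

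The reflection (3) below is theirs: it appears in the proof of their antisense lemma, and our coupling is a static form of their coupling. Our contribution is an argument that dispenses with the four devices just listed. We run only the original process. The law of the reflected thresholds is read off from a product decomposition of the cube, and a single inequality replaces the induction. The description of the final set as a least stable set, on which we rely, is standard.

Chen [1] recently gave a different proof, which also covers alternating differences of every order. It uses Möbius inversion, signed weights on triggering sets, a simulation lemma for these weights, and a decision-tree partition. Our argument treats only submodularity and needs none of these tools.

For necessity, Mossel and Roch [6] use a network with a single responding node, and Kagan et al. [2] use a weighted directed star. Appendix B is the unweighted version of this construction. We are not aware of an earlier proof for undirected networks.

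## 2 Model

Let $G=(V,E)$ be a finite network. As in [8], it may be directed or undirected. Let $N(v)$ be the set of neighbors whose choices $v$ observes, and let $\deg(v)=|N(v)|$. For $X\subseteq V$, write
$$x_v(X)=\frac{|X\cap N(v)|}{\deg(v)},$$
with $x_v(X)=0$ if $v$ has no neighbors.

Each node chooses between an old behavior $A$ and a new behavior $B$. Node $v$ earns $p_{vA}>0$ from each neighbor with which it shares $A$, and $p_{vB}>0$ from each neighbor with which it shares $B$. Call the adopters of $B$ *active*. If $X$ is the active set, then $v$ switches to $B$ when
$$x_v(X)\ge \delta_v,\qquad\text{where }\ \delta_v=\frac{p_{vA}}{p_{vA}+p_{vB}}\in(0,1).$$
The thresholds $\delta_v$ are independent, with a common cumulative distribution function $F$.

**Influence Maximization Problem.** A seed set $S$ is activated first. In each step, every node that meets its threshold becomes active and stays active. The objective $\sigma(S)$ is the expected size of the final active set. It is *submodular* if
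$$\sigma(S\cup\{u\})-\sigma(S)\ \ge\ \sigma(T\cup\{u\})-\sigma(T)\qquad\text{for all } S\subseteq T,\ u\notin T.$$

**Uniform Thresholds.** Let $\theta$ be uniform on $\Omega=(0,1)^V$, and realize $\delta_v$ as $\min\{x\in[0,1]: F(x)\ge\theta_v\}$. Then $\delta_v\le x$ if and only if $\theta_v\le F(x)$. With the monotone set functions $f_v(X)=F(x_v(X))$, the process becomes
$$S_0=S,\qquad S_{t+1}=S_t\cup\{v: f_v(S_t)\ge\theta_v\}.\tag{1}$$
We denote its final set by $R(S,\theta)$, so that $\sigma(S)=\mathbb E|R(S,\theta)|$.

**Stable Sets.** A set $W$ is *$\theta$-stable* if $f_v(W)<\theta_v$ for all $v\notin W$. The final set of (1) is stable. Also, the process cannot leave a stable set $W$, because $S_t\subseteq W$ gives $f_v(S_t)\le f_v(W)<\theta_v$ for $v\notin W$. Therefore
$$R(S,\theta)\ \text{ is the smallest $\theta$-stable set containing } S.\tag{2}$$
In particular, $R(S,\theta)$ grows with $S$, and $\sigma$ is monotone for every $F$.

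## 3 Submodularity and Algorithms

**Reflection.** For a fixed $\theta$, the function $|R(S,\theta)|$ need not be submodular, since a node may resist each of two seeds and yield to the pair. We therefore measure marginal gains with different thresholds. Given $S$ and $\theta$, let $X=R(S,\theta)$ and define
$$\theta^S_v=\begin{cases}\theta_v, & v\in X,\\ 1+f_v(X)-\theta_v, & v\notin X.\end{cases}\tag{3}$$

**Lemma 3.1.**

(a) *For every $S$, the vector $\theta^S$ is uniform on $\Omega$, and $R(S,\theta^S)=R(S,\theta)$.*

(b) *If $F$ is concave on $[0,1]$, then for all $S\subseteq T$, all $u\in V$ and every $\theta\in\Omega$,*
$$R(T\cup\{u\},\theta^T)\setminus R(T,\theta)\ \subseteq\ R(S\cup\{u\},\theta^S)\setminus R(S,\theta).$$

The intuition is as follows. After the reflection, an inactive node $v$ switches once $f_v$ has risen by a further $1-\theta_v$. This amount does not depend on the seed set, and by concavity the rise is harder to obtain when more nodes are already active.

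By part (a), we have $R(S,\theta)=R(S,\theta^S)\subseteq R(S\cup\{u\},\theta^S)$, and hence
$$\sigma(S\cup\{u\})-\sigma(S)=\mathbb E\,\big|R(S\cup\{u\},\theta^S)\setminus R(S,\theta)\big|.\tag{4}$$
By part (b), the set on the right shrinks as $S$ grows. This proves the "if" direction of the main theorem. The other direction is proved in Appendix B.

**Theorem 3.2.** *Under the CG model, $\sigma$ is monotone and submodular in every network if and only if $F$ is concave on $[0,1]$.*

The *concave threshold property* of [8] consists of concavity together with the technical assumption that $F$ is continuous and strictly increasing. Under that assumption, Theorem 3.2 is exactly their theorem. The assumption itself is not necessary for submodularity, as $F(x)=\min(2x,1)$ shows.

For example, the Linear Threshold model has $F(x)=x$ and is submodular. The Majority Vote model has a step function for $F$ and is not.

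The networks in Appendix B are directed. Appendix C shows that the characterization also holds within the class of undirected networks.

**Proposition 3.3.** *If $\sigma$ is submodular in every simple undirected network, then $F$ is concave on $[0,1]$.*

**Greedy Algorithm.** For a monotone submodular function vanishing at $\emptyset$, greedy selection of $k$ elements attains at least $1-1/e$ times the best value on $k$ elements [7]. Theorem 3.2 gives this guarantee for $\sigma$ when $F$ is concave.

The accelerated algorithm of [8] combines a fixed sample of threshold vectors with lazy evaluation [4]. Lazy evaluation treats an old marginal gain as an upper bound on the current one, which can fail on a fixed sample. If gains are instead estimated by averaging the set size in (4) over the sample, then Lemma 3.1(b) makes this upper bound valid on every sample.

## 4 Conclusions

We have proved the characterization of submodularity under the CG model from two observations. Reflecting the thresholds of inactive nodes preserves their joint law, and after the reflection the union of two final sets is stable. The same observations prove the Mossel–Roch theorem. We have also shown that undirected networks suffice to force concavity.

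## A Proof of Lemma 3.1

*Proof.* (a) Suppose $R(S,\theta)=X$. Every $v\notin X$ has $\theta_v\in(f_v(X),1)$. Moving these coordinates anywhere within their intervals changes no step of (1), because $f_v(S_t)\le f_v(X)$ throughout. Hence the cell $\{\theta:R(S,\theta)=X\}$ has the form
$$C_X\times\prod_{v\notin X}\big(f_v(X),1\big),\qquad C_X\subseteq(0,1)^X.$$
On this cell, the map (3) fixes the first factor and reflects each interval about its midpoint. So it maps the cell onto itself and preserves volume. The finitely many cells partition $\Omega$, which proves both claims.

(b) Put
$$X=R(S,\theta),\qquad Y=R(T,\theta),\qquad X'=R(S\cup\{u\},\theta^S).$$
By (2) and part (a), $X\subseteq X'\cap Y$. For any node $v$, let $h=x_v(X'\setminus Y)$. Then $x_v(X)\le x_v(Y)$ and $x_v(X)+h\le x_v(X')$. Since $F$ is concave and nondecreasing,
$$f_v(X'\cup Y)-f_v(Y)=F(x_v(Y)+h)-F(x_v(Y))\ \le\ f_v(X')-f_v(X).\tag{5}$$

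Now let $v\notin X'\cup Y$. The set $X'$ is $\theta^S$-stable, so $f_v(X')<1+f_v(X)-\theta_v$. By (5),
$$f_v(X'\cup Y)\ <\ 1+f_v(Y)-\theta_v\ =\ \theta^T_v .$$
Thus $X'\cup Y$ is $\theta^T$-stable. It contains $T\cup\{u\}$, so by (2) it contains $R(T\cup\{u\},\theta^T)$. Therefore
$$R(T\cup\{u\},\theta^T)\setminus Y\ \subseteq\ X'\setminus Y\ \subseteq\ X'\setminus X.\qquad\square$$

*Remark.* The proof uses only the monotonicity of $f_v$ and the inequality between the two ends of (5). Both hold for arbitrary monotone submodular $f_v:2^V\to[0,1]$. Moreover, any monotone submodular $w$ satisfies
$$w(R(T\cup\{u\},\theta^T))-w(Y)\ \le\ w(X'\cup Y)-w(Y)\ \le\ w(X')-w(X).$$
Taking expectations shows that $\mathbb E\,w(R(S,\theta))$ is submodular in $S$. This is the full theorem of [6].

## B Proof of Theorem 3.2

*Proof.* Monotonicity follows from (2), and the "if" direction follows from (4) and Lemma 3.1(b).

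For the converse, take a node $v$ that observes $d\ge2$ nodes, none of which observes anyone. Seeding $k$ of these $d$ nodes gives spread $k+F(k/d)$. By submodularity, the increments $F(\frac{k+1}{d})-F(\frac kd)$ are nonincreasing in $k$. So $F$ is concave on the grid $\{0,\frac1d,\dots,1\}$.

Any three rationals in $[0,1]$ lie on a common grid. Hence
$$(z-x)F(y)\ \ge\ (z-y)F(x)+(y-x)F(z)$$
for all rationals $0\le x<y<z\le1$. Since $F$ is right-continuous, approximating irrational points from above extends this inequality to all real $0\le x<y<z\le 1$. $\square$

## C Proof of Proposition 3.3

*Proof.* A *branch* is a simple undirected graph $Q$ with a root, attached to an outside node $v$ by one edge at the root. Since $F(0)=0$, a branch without seeds stays inactive as long as $v$ does. Its *gain* $g(Q)$ is the expected number of its nodes that become active once $v$ is active. A single node has gain $1$.

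**Step 1: there are branches of arbitrarily large gain, or branches of arbitrarily small gain.** Suppose $M=\sup_Q g(Q)$ is finite. Attaching $d-1$ copies of $Q$ to a new root gives a branch of gain $F(1/d)\big(1+(d-1)g(Q)\big)\le M$. Letting $g(Q)\to M\ge1$, we get $F(1/d)\le 1/(d-1)$ for all $d\ge2$. Taking $d=\lfloor 1/x\rfloor$ gives
$$F(x)\le \frac{x}{1-2x}\qquad (0<x<1/2).\tag{6}$$

We show that the clique $K_{n+1}$ has gain tending to $0$. Its root is activated with probability $F(\frac1{n+1})\le\frac1n$. Given that this happens, let $Z_n$ be the final number of active nodes in the clique.

Fix $j$ and let $n>2j$. For $1\le t\le j$, let $m_t$ count the non-root nodes $w$ with $\theta_w\le t/(n-2t)$. If $m_t<t$, these nodes and the root form a set of at most $t$ nodes. By (6), no other clique node can join this set, and so $Z_n\le t$. Thus $Z_n>j$ forces $m_t\ge t$ for all $t\le j$.

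As $n\to\infty$, the vector $(m_1,\dots,m_j)$ converges in law to $(\Pi_1,\dots,\Pi_j)$, where $\Pi$ is a Poisson process of rate one. Therefore
$$\limsup_{n\to\infty} g(K_{n+1})\ \le\ \limsup_{n\to\infty}\frac{j+(n+1)\Pr[Z_n>j]}{n}\ \le\ \Pr[\Pi_t\ge t\text{ for }t=1,\dots,j].$$
A random walk with i.i.d. nondegenerate mean-zero steps almost surely takes a negative value [9, Section XII.2]. Applied to $\Pi_t-t$, this shows that the right side tends to $0$ as $j\to\infty$.

**Step 2: concavity.** Fix $d$ and $0\le k\le d-3$, and write $F_m=F(m/d)$. Attach to a node $v$ two copies of a branch of gain $a$ and $d-2$ copies of a branch of gain $b$. Seed all nodes in $i\in\{0,1,2\}$ branches of the first kind and in $k$ branches of the second kind. With $L=1+(d-2-k)b\ge1+b$, the spread equals the number of seeds plus
$$F_{k+i}\,\big(L+(2-i)a\big).$$
By submodularity, the spreads for $i=0$ and $i=2$ sum to at most twice the spread for $i=1$. The numbers of seeds cancel, and we obtain
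$$F_{k+2}-2F_{k+1}+F_k\ \le\ \frac{2a\,(F_{k+1}-F_k)}{L}\ \le\ \frac{2a}{1+b}.$$

By Step 1, the right side can be made arbitrarily small. So $F$ is concave on every grid $\{0,\frac1d,\dots,\frac{d-1}{d}\}$, and hence on $[0,1)$ as in Appendix B. Finally, $F$ is continuous at $1$ because $\delta_v<1$, so $F$ is concave on $[0,1]$. $\square$
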